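# The Growth Rate of the Implementations of ω-Regular Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the finite-state implementations of a specification, identifying implementations that have the same behavior. For every nonempty ω-regular property of infinite trees, the number of behaviors that can be implemented with at most $n$ states is
$$\left(\frac{(c+o(1))\;n^{\gamma}}{(\ln n)^{\beta_1}(\ln\ln n)^{\beta_2}\cdots}\right)^{n}.$$
This covers all realizable specifications in LTL, CTL\* and the μ-calculus. The exponents are rational, only finitely many are nonzero, and they can be computed from the specification. The constant $c>0$ can be computed to any precision. Iterated logarithms of every depth occur, already for safety properties in LTL. As a consequence, the $n$-th root of the density of an ω-regular tree property always converges to a computable number.

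## 1 Introduction

In how many ways can a temporal specification be implemented with $n$ states? Finkbeiner and Torfah [10] studied the corresponding question for single executions, by measuring the density of a linear-time property among the lassos of length $n$. They left open the passage to tree models, which are the solutions of the reactive synthesis problem. In this paper we determine the number and the density of the implementations of every ω-regular tree property, up to a factor $e^{o(n)}$.

We first have to decide what to count. A Moore machine with $k$ input letters computes a labeled $k$-ary tree. Since states can be duplicated, counting machines would count a single behavior many times, so we count trees. The *cardinality* $\#_\varphi(n)$ is the number of trees in $\varphi$ that are computed by a machine with at most $n$ states. The *density function* $r_\varphi(n)$ is their share among all such trees. Thus $1/r_\varphi(n)$ is the expected number of uniform guesses needed to find an implementation.

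Consider two input letters and one output proposition $a$. The universal property has cardinality $((4.54\ldots+o(1))\,n)^n$ [1,14]. The CTL property $\mathsf{AF}\,\mathsf{AG}\,\neg a$ describes the finite languages and has cardinality $((8/e+o(1))\,n)^n$ [7]. A liveness requirement can therefore change the exponential factor while preserving the factor $n^n$. Safety requirements produce further scales: Section 5 gives one with cardinality $(\Theta(n/\ln\ln n))^n$.

Our main result, Theorem 1, shows that every nonempty ω-regular property has a growth rate of this kind, and that the rate can be computed. Table 1 lists the cases.

**Table 1.** The growth of nonempty ω-regular tree properties. It is decidable which row applies.

| Growth | $\#_\varphi(n)$ | What can be computed |
|---|---|---|
| polynomial | at most $n^{O(1)}$ | |
| exponential | $c^n$ up to polynomial factors | the algebraic number $c>1$ |
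| factorial | the formula of the abstract, with $\gamma>0$ | $\gamma,\beta_1,\beta_2,\dots$ exactly, and $c$ to any precision |

The exponents come from a sequence of linear programs over the frequencies of transitions. The constant $c$ is the difficult part, because these frequencies do not reveal whether a parity condition holds. Acceptance can be certified by annotating states with ranks. However, unboundedly many ranks are needed, and one machine may have exponentially many annotations.

We compress the ranks into boundedly many colors, such that the color of almost every state is a function of the colors of its successors. We then show that all but a superexponentially small fraction of graphs have few colorings of this kind. The compressed certificate leaves some cycles unchecked. These are confined to small sets of states, and we remove them by redirecting a small fraction of the transitions. The same operation makes the states inequivalent.

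**Related work.** The growth of regular languages of finite words goes back to Chomsky and Miller [4]. Niwiński [16] showed how to compute the total cardinality of a regular set of infinite trees. Our theorem refines this by the number of states.

Asymptotic counts by the number of states are known for particular classes: accessible and minimal automata [1,2,5,14], minimal automata of finite binary languages [7], and related acyclic structures [11]. These are the closest predecessors of our result. For their classes they also determine subexponential factors, which we do not. Even for finite languages, the bounds differed by an exponential factor for a long time (see [11]). We know of no earlier result for general specifications. Iterated logarithms also appear, in a different form, in the growth of ω-categorical structures [3].

Algorithms and complexity bounds for counting tree models of LTL at a given height are in [9,22]. Other work considers the coin-flipping measure of regular tree languages [17], sparseness of languages of finite trees [6], and limit laws on random transition systems [15]. These results do not give the number of $n$-state implementations.

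We use several known ideas: counting accessible automata through surjections [2,14], splitting an automaton into a spanning tree and pointers [7,11], and signatures for parity conditions [21]. The moment computation in Lemma 9 resembles the counting of attractors in random Boolean networks [20].

## 2 Preliminaries

**Trees and implementations.** Fix $k\ge1$ and a finite alphabet $\Sigma$. A *tree* is a map $\{1,\dots,k\}^*\to\Sigma$, and a *property* is a set of trees. The property of all trees is $\top$. The *size* of a tree is its number of distinct subtrees, and trees of finite size are *regular*. The subtrees of a regular tree are the states of its minimal Moore machine, and we call them its *states*.

We write $\ell_1=\ln n$ and $\ell_{j+1}=\ln\ell_j$, and put $0\ln0=0$. For a vector $x$, the sum of its entries is $|x|$.

**Parity automata.** An ω-regular property $\varphi$ is given by an alternating parity tree automaton with state set $Q$ and priorities $\Omega:Q\to\mathbb N$. Each transition $\Delta(q,a)$ is built from pairs (direction, state) by $\wedge$ and $\vee$. A play is accepting if its highest recurring priority is even. By adding the dual automaton, we ensure that for every state some state accepts the complement.

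The ω-regular properties are effectively those definable in monadic second-order logic (MSO). Their emptiness is decidable, and every nonempty one contains a regular tree [18,19]. Their finiteness is decidable [16]. Parity games are positionally determined [8].

**Sorts and rules.** The *type* of a tree is the set of automaton states that accept it. It is determined by the root label and the types of the children. Because of the dual states, a tree accepted from all states of a type has exactly that type.

A *sort* is a type shared by infinitely many trees. A tree whose type is not a sort is a *constant*. By the facts above, there are finitely many constants, all of them regular, and every sort contains infinitely many regular trees. Sorts and constants can be computed. Children of constants are constants.

A *rule* consists of a label and, for each direction, a sort or a constant, such that the resulting type is a sort. This sort is the *head* of the rule. The directions that carry a sort are its *slots*, and a rule with one slot is *unary*. Every non-constant tree has a unique rule at its root. The *sort graph* has an edge from the head of each rule to the sort of each of its slots.

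A *context* from $\tau$ to $\sigma$ is a finite path of rules that starts with head $\tau$ and ends in an open slot of sort $\sigma$. The slots off the path are filled with regular *side trees* of the right sorts. Contexts with two holes are defined similarly. A *loop* at $\sigma$ is a context from $\sigma$ to $\sigma$. Inserting it at a position of sort $\sigma$ preserves the type of a tree, and all sorts that occurred still occur.

**Lemma 1.** *For every sort and every $w$, there are $w$ distinct trees of this sort that have $O(w)$ subtrees altogether.*

*Proof.* Every sort has an outgoing edge in the sort graph, since otherwise it would contain finitely many trees. So there are a context $E$ from the given sort to some sort $\sigma$ and a nonempty loop $C$ at $\sigma$. Choose a regular tree $t\ne C^\omega$ of sort $\sigma$. The trees $E[C^i[t]]$ are distinct, because $C^i[t]=C^{i'}[t]$ with $i<i'$ implies $t=C^\omega$. ∎

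**Surjections.** Let $\mathrm{Surj}(s,m)$ be the number of surjections from $s$ points onto $m$ points. It is $s!$ times the coefficient of $v^s$ in $(e^v-1)^m$. For real $s,m\ge0$ put
$$\psi(s,m)=s\ln s-s+\inf_{v>0}\bigl(m\ln(e^v-1)-s\ln v\bigr).$$
This function is upper semicontinuous and at most $s\ln m$. It is continuous on $\{0<m<s\}$ and on $\{0<m=s\}$. The coefficient formula gives, uniformly for bounded $s$ and $m$,
$$\ln\mathrm{Surj}(Ns,Nm)\le Ns\ln N+N\psi(s,m)+O(\ln N).\tag{1}$$
For fixed rationals $0<m\le s$, equality holds in (1) along those $N$ for which $Ns$ and $Nm$ are integers [12].

## 3 The Cardinality of Tree Properties

**Definition 1 (Cardinality and density).** The *cardinality* $\#_\varphi(n)$ is the number of trees in $\varphi$ of size at most $n$. The *density function* is $r_\varphi(n)=\#_\varphi(n)/\#_\top(n)$.

**Theorem 1.** *For every nonempty ω-regular property $\varphi$ there are rationals $0\le\gamma\le k-1$ and $\beta_1,\dots,\beta_l\ge0$ and a real $c>0$ such that*
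$$\#_\varphi(n)=\left(\frac{(c+o(1))\,n^\gamma}{\ell_1^{\beta_1}\cdots\ell_l^{\beta_l}}\right)^n .$$
*From an automaton for $\varphi$ one can compute $\gamma,l,\beta_1,\dots,\beta_l$ and approximate $c$ to any given precision. If $\gamma=0$, then all $\beta_j$ vanish, $c\ge1$ is an algebraic number that can be computed exactly, and $\#_\varphi(n)$ is within a polynomial factor of $c^n$ for large $n$.*

The proof is completed at the end of Section 4.

### 3.1 Wide and Thin Sorts

For each tree in $\varphi$, consider the set of sorts occurring in it. The inclusion-maximal sets among these are the *scopes* of $\varphi$. They can be computed by emptiness tests. Let $\varphi_S$ consist of the trees in $\varphi$ whose sorts all lie in the scope $S$. Then $\#_\varphi$ lies between the maximum and the sum of the functions $\#_{\varphi_S}$.

We fix a scope $S$ and a regular tree $t_0\in\varphi$ in which all sorts of $S$ occur. By maximality, inserting loops into $t_0$ gives trees in $\varphi_S$. In particular, every sort occurring in a loop at a sort of $S$ belongs to $S$.

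A sort $\tau$ is *wide* if, for some $\sigma\in S$, there is a context from $\sigma$ with two holes, of sorts $\sigma$ and $\tau$. Wide sorts belong to $S$, and sorts reachable from wide sorts are wide. The other sorts of $S$ are *thin*.

A rule is *recurrent* in either of two cases:

- its head is wide and it has a slot;
- its head is thin and one of its slots lies in the same strongly connected component (SCC) of the sort graph as the head.

In the second case that slot is thin and all other slots are wide. Let $\mathcal R$ be the set of recurrent rules.

**Lemma 2.** *In a regular tree of $\varphi_S$, all but $O(1)$ states have a recurrent rule.*

*Proof.* There are finitely many constants, and a rule without slots describes one tree. The positions of thin sort form a prefix-closed set, which branches only at non-recurrent rules. After such a rule the SCC changes. So each path contains at most $|S|$ thin positions with a non-recurrent rule, and their total number is bounded. ∎

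**Proposition 1.** *Suppose that $S$ has no wide sort. Let $\rho$ be the maximum of $1$ and the spectral radius of the multigraph of recurrent rules. Then $\Omega(\rho^n)\le\#_{\varphi_S}(n)\le n^{O(1)}\rho^n$.*

*Proof.* All recurrent rules are unary. By Lemma 2, a tree with $N$ non-constant states has at most $N+O(1)$ slots. Hence only $O(1)$ of these states are the target of several slots. Its minimal machine therefore consists of a bounded skeleton and $O(1)$ walks of recurrent rules. This gives the upper bound.

If $\rho>1$, some sort has $\Omega(\rho^n)$ closed walks of a common length $n-O(1)$. Inserting them into $t_0$ gives distinct trees. ∎

From now until the proof of Theorem 1, we assume that $S$ has a wide sort. A *piece* is a regular tree of wide sort or a loop at a thin sort. The *weight* of a list of pieces is the total length of its loops plus the number of distinct subtrees of its wide trees and side trees.

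**Lemma 3.** *A list of $j$ pieces of weight $W$ can be assembled into a tree of $\varphi_S$ of size at most $W+O(j+1)$. If $j=O(\sqrt n)$ and $W=O(n)$, then each tree arises from at most $e^{o(n)}$ lists.*

*Proof.* Turn each wide tree into a loop by placing it in a fixed two-hole context for its sort. Concatenate the loops at each sort, and insert them at a fixed position of that sort in $t_0$.

To recover the list, name the subtree at which each piece starts, and give the length of each thin loop. Such a loop follows the unique thin slots. This takes $O(\sqrt n\ln n)$ bits. ∎

### 3.2 The Exponents

For a vector $x$ indexed by rules, let $m_\tau(x)$ count the heads of sort $\tau$ and $s_\tau(x)$ the slots of sort $\tau$, where rule $r$ has multiplicity $x_r$. Consider the cone of vectors $x\ge0$ supported on $\mathcal R$ such that
$$m_\tau(x)\le s_\tau(x)\ \text{ for all }\tau\in S,\qquad x_r\le m_\sigma(x)\ \text{ for each unary }r\in\mathcal R\text{ with slot }\sigma.\tag{2}$$
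Let $P_0$ be its section $|x|=1$. Each recurrent rule has as many thin slots as thin heads, so $m_\tau=s_\tau$ on the cone for thin $\tau$.

The rule counts of a regular tree in $\varphi_S$ satisfy (2) up to $O(1)$. The first condition holds because all states are reachable, and the second because they are distinct. By Hoffman's theorem [13], the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its inequalities. So the rule counts are within distance $O(1)$ of the cone.

We define a descending chain of faces. Start with
$$a_1(x)=\sum_\tau\bigl(m_\tau(x)-s_\tau(x)\bigr).$$
For $j=1,2,\dots$ proceed as follows.

- Let $\alpha_j$ be the minimum of $a_j$ on $P_{j-1}$, and let $P_j$ be the face where it is attained.
- Let $Z_j$ be the set of wide sorts $\tau$ for which $m_\tau$ vanishes identically on $P_j$ but not on $P_{j-1}$.
- If $Z_j=\emptyset$, put $d=j$ and stop. Otherwise put $a_{j+1}=\sum_{\tau\in Z_j}s_\tau$.

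The sorts in $Z_1\cup\dots\cup Z_{d-1}$ are *sparse*, and the other sorts of $S$ are *dense*. In our constructions, a sort in $Z_j$ will have about $n/\ell_j$ states. Note that $0\le\alpha_j\le k$ for $j\ge2$. Put
$$\Lambda(n)=-\sum_{j=1}^d\alpha_j\ell_j,\qquad D_j(x)=a_j(x)-\alpha_j|x|.$$
Let $\underline h$ and $\overline h$ be the lower and upper limits of $\frac1n\ln\#_{\varphi_S}(n)-\Lambda(n)$. We will show that they are equal, finite and computable.

An integer vector $x$ in the cone gives a *gadget*, a graph with $x_r$ nodes of each rule $r$. To obtain it, list the slots of each sort rule by rule, and connect them cyclically to the nodes of that sort. If there are no such nodes, leave the slots unconnected. By (2), every node receives an edge, and nodes with the same unary rule have different successors.

Choose one incoming edge of each node as its *parent edge*. The *idle* nodes form the least set that contains every unary node whose edge is not a parent edge or leads to an idle node. The other nodes are *active*. The parent edge of an active node starts at an active node. The edge of an active unary node is the parent edge of an active node.

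**Lemma 4.**

1. *We have $\alpha_1<0$, and $m_\tau$ does not vanish identically on $P_0$ for any wide $\tau$.*
2. *Let $x\in P_1$. If a unary rule in the support of $x$ has slot $\sigma$, then $s_\sigma(x)=m_\sigma(x)$. The unary rules in the support form no cycle of sorts.*

*Proof.* (1) Assemble the $w$ trees of Lemma 1 for $\tau$ by Lemma 3. The result has size $O(w)$ and at least $w$ states of sort $\tau$. The branching points of the two-hole contexts give $w$ distinct states with at least two slots. So the normalized rule counts accumulate at a point of $P_0$ with $m_\tau>0$ and $a_1<0$.

(2) It suffices to consider an integer multiple $x$ of a rational point in the relative interior of $P_1$. Suppose that $r$ is unary with slot $\sigma$, that $x_r>0$, and that $s_\sigma(x)>m_\sigma(x)$. Build a gadget with $r$ listed first. The first node of sort $\sigma$ receives a second edge, which we choose as its parent edge. Then there is an idle node.

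The counts of the active nodes still satisfy (2). They have the same value of $a_1$, since idle nodes are unary, and a smaller sum. As $\alpha_1<0$, this contradicts optimality.

If the support contained a unary cycle, we could subtract a small multiple of it. This preserves every $s_\tau-m_\tau$. It also preserves the unary constraints, because $x_r\le s_\sigma=m_\sigma$. We obtain the same contradiction. ∎

## 4 The Exponential Factor of ω-Regular Properties

### 4.1 Certificates with Boundedly Many Colors

A *palette* is a finite set of colors, each with a sort in $S$, in which each sparse sort has at most one color. A *pattern* is a rule together with colors of the right sorts for its head and its slots. A *profile* $z$ is a probability vector on patterns. Forgetting colors gives a vector $\bar z$ on rules. For a color $c$, the numbers $m_c(z)$ and $s_c(z)$ count heads and slots as before. A coloring of the non-constant states of a regular tree has a profile, namely the frequencies of its patterns.

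Let $\Pi$ be a set of patterns. A *$\Pi$-annotation* of a tree assigns patterns from $\Pi$ to a nonempty prefix-closed set $X$ of positions. At each position in $X$, the label and the constant children must be those of the pattern. Each slot must lead either to a position in $X$ with the prescribed head color, or to a position outside $X$ whose subtree has the prescribed sort.

Let $\nu\ge1$ be the number of odd priorities, and put $b=\nu|Q|$.

**Definition 2 (Certified profile).** A profile $z$ is *$(\delta,\xi)$-certified* if there are a set $\Pi$ of patterns with dense heads, containing all such patterns in the support of $z$, a family $\mathcal L$ of sets of colors, and a function $f$, such that the following hold.

- **(C1)** Each color lies in at most $b$ members of $\mathcal L$, and $\sum_{c\in L}m_c(z)\le\delta$ for each $L\in\mathcal L$.
- **(C2)** Suppose a tree has a $\Pi$-annotation in which no infinite path eventually stays within the colors of a single member of $\mathcal L$. Then the type of the tree is the head sort of its root pattern.
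- **(C3)** The patterns in $\Pi$ whose head color differs from $f(\text{rule},\text{slot colors})$ have total mass at most $\xi$.

**Lemma 5.** *For every rational $\delta>0$ one can compute $K$ and a rational $0<\xi<1$ with $\xi\ln(eK/\xi)\le\delta$ such that the following holds. Every non-constant regular tree in $\varphi_S$ has a coloring with at most $K$ colors whose profile is $(\delta,\xi)$-certified.*

*Proof.* Let the tree have $N$ non-constant states.

*Signatures.* A signature is $\infty$ or a vector in $\mathbb N^\nu$ indexed by the odd priorities. Signatures are well-ordered lexicographically, with higher priorities more significant. The monotone map $g_p$ fixes $\infty$. On vectors, it sets the coordinates below $p$ to zero and, if $p$ is odd, adds one to coordinate $p$.

For a sparse or constant state $v$, let $\mu(v,q)$ be $0$ if $q$ accepts $v$, and $\infty$ otherwise. For a dense state $v$ with label $a$ and children $v_1,\dots,v_k$ we require
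$$\mu(v,q)=g_{\Omega(q)}\Bigl(\Delta(q,a)\bigl[(i,q')\mapsto\mu(v_i,q')\bigr]\Bigr),\tag{3}$$
where $\vee$ is read as minimum and $\wedge$ as maximum.

There is a solution in which $\mu(v,q)$ is finite exactly when $q$ accepts $v$. To find it, fix a positional winning strategy in the finite acceptance game, stopped at sparse and constant states. At a winning position, let coordinate $p$ be the largest number of visits to priority $p$ that the strategy allows before a higher priority occurs. Give losing positions the value $\infty$. This assignment satisfies (3) with $\ge$. Iterating the right-hand side preserves the set of finite entries and decreases the assignment, so it reaches a solution.

*Colors.* For odd $p$, a *$p$-class* is a maximal set of vectors that agree in the coordinates $\ge p$. Weight it by the number of pairs $(v,q)$, with $v$ dense, whose signature it contains. Scan the classes upwards, and single out those at which the cumulative weight reaches or passes a new multiple of $\delta N$. These classes and the intervals between them are the *$p$-blocks*. There are at most $2|Q|/\delta+1$ blocks, and each is a single class or has weight at most $\delta N$.

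Let $\Theta_0$ consist of $\infty$ and the least elements of all blocks. For a monotone map $g$ fixing $\infty$, put $g^*(\theta)=\min\{\lambda:g(\lambda)\ge\theta\}$. Then $g(\lambda)\ge\theta$ if and only if $\lambda\ge g^*(\theta)$. Define
$$\Theta_{j+1}=\Theta_j\cup\bigcup_pg_p^*(\Theta_j).$$
A composition of at most $j$ maps $g_p$ erases some least significant coordinates and then adds a vector with entries at most $j$. Hence $|\Theta_j|\le(\nu+1)(j+1)^\nu|\Theta_0|$.

Let $\chi_j(v)$ record the sort of $v$ and the truth values of $\mu(v,q)\ge\theta$ for all $q\in Q$ and $\theta\in\Theta_j$. It takes at most $|S|(|\Theta_j|+1)^{|Q|}\le K_j$ values, where $K_j$ is a computable polynomial in $j$ that does not depend on the tree. For sparse $v$, it depends only on the sort. For dense $v$, equation (3) determines $\chi_j(v)$ from the rule of $v$ and the values of $\chi_{j+1}$ at its slots.

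*Condition (C3).* Let $Y$ be the target of a uniformly random slot of a dense state. If there is no such slot, (C3) is immediate. Otherwise, for any $J$, the chain rule for entropy gives some $j<J$ with
$$H\bigl(\chi_{j+1}(Y)\mid\chi_j(Y)\bigr)\le(\ln K_J)/J .$$
Every distribution satisfies $1-\max_ip_i\le H(p)$. So the best guess of $\chi_{j+1}$ from $\chi_j$ fails on at most $kN(\ln K_J)/J$ slots.

Color the states by $\chi_j$, and let $f$ apply this guess and then (3). Put $K=K_J$, and take $\xi$ between $k(\ln K)/J$ and twice this number. For $J$ large, $\xi\ln(eK/\xi)\le\delta$.

*Condition (C1).* The color of $v$ determines the $p$-block of each finite $\mu(v,q)$. For each odd $p$ and each $p$-block $I$ that is not a single class, put into $\mathcal L$ the set of colors of dense states that have a signature in $I$. This family satisfies (C1).

*Condition (C2).* Let $\Pi$ be the set of patterns of dense states, and fix a representative state for each. Take an annotated tree and an automaton state in the head sort of its root pattern. At each annotated position, resolve the disjunctions as the minima in (3) are resolved at the representative $v$. Every resulting move satisfies
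$$\mu(v,q)\ge g_{\Omega(q)}(\mu(v_i,q')).$$
Signatures therefore remain finite. If the play leaves $X$, it enters a subtree accepted from the current automaton state, and we continue with a winning strategy.

Suppose it stays in $X$ and its highest recurring priority $p$ is odd. Eventually its $p$-block, read off from the colors, never increases, and so it becomes a constant block $I$. A later visit to priority $p$ exhibits two different $p$-classes in $I$. Thus the path eventually stays within a member of $\mathcal L$, which is excluded. The tree is accepted from every state of the head sort, and hence has this type. ∎

### 4.2 The Upper Bound

Let $\mathcal B$ be the set of tuples $u=(u_1,\dots,u_{d-1})$ such that $u_j$ is a nonnegative combination of the vertices of $P_{j-1}$ outside $P_j$, and $D_j(u_j)\le k$. Since $D_j$ is positive on these vertices, $\mathcal B$ is a rational polytope. Define
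$$F(z)=1-\sum_\pi z_\pi\ln z_\pi+\sum_{c\text{ dense}}\psi\bigl(s_c(z),m_c(z)\bigr),$$
$$\Psi(x,u)=\sum_{j<d}\Bigl(\sum_{\tau\in Z_j}s_\tau(x)\ln m_\tau(u_j)-D_j(u_j)\Bigr).$$

Given $\delta$, take $K$ and $\xi$ from Lemma 5. Let $h_\delta$ be the supremum of $F(z)+\Psi(\bar z,u)$ over all $u\in\mathcal B$ and all $(\delta,\xi)$-certified profiles $z$ with at most $K$ colors such that $\bar z\in P_d$ and $m_c(z)\le s_c(z)$ for all $c$. Clearly $h_\delta<\infty$.

**Lemma 6.** *The supremum $h_\delta$ is approached at rational points. If it is finite, it can be computed to any precision.*

*Proof.* Condition (C2) is expressible in MSO and hence decidable. Once $\Pi,\mathcal L,f$ are fixed, the remaining conditions are linear. So the domain is a computable finite union of rational polytopes.

On the relative interior of a face, each of the forms $z_\pi$, $m_c$, $s_c$, $s_c-m_c$ and $m_\tau(u_j)$ is either identically zero or positive. There the objective is continuous or identically $-\infty$. Rational points therefore give approximations from below.

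The function $\psi$ is an infimum over rational $v$, and $s\ln m=\inf_i s\ln(m+1/i)$. So the objective is the limit of a computable decreasing sequence of continuous functions. By compactness, their maxima converge to $h_\delta$ from above. ∎

**Lemma 7.** *For every $\delta$ we have $\overline h\le h_\delta$.*

*Proof.* We bound the number $T_N$ of trees in $\varphi_S$ with exactly $N$ non-constant states. In this proof the $\ell_j$ are evaluated at $N$.

Color each tree by Lemma 5. There are polynomially many choices of palette, profile $z$, certificate and root color, and we fix the most frequent one. Give the numbers $1,\dots,N$ fixed patterns with frequencies $z$. The states of each tree can be numbered accordingly in $\prod_\pi(Nz_\pi)!$ ways, which give distinct numbered machines. The slots of color $c$ map onto the states of color $c$, provided that we add one slot for the root. With this extra slot included in $s_c$,
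$$T_N\le N^{O(1)}\,\frac{\prod_c\mathrm{Surj}(Ns_c,Nm_c)}{\prod_\pi(Nz_\pi)!}.$$

Choose $x\in P_0$ within $O(1/N)$ of $\bar z$. Use (1) for dense colors and $\mathrm{Surj}(s,m)\le m^s$ for sparse ones. This gives
$$\frac{\ln T_N}{N}-\Lambda(N)\le F(z)-\sum_{j\le d}\ell_jD_j(x)+\sum_{j<d}\sum_{\tau\in Z_j}s_\tau(\bar z)\ln\bigl(\ell_jm_\tau(\bar z)\bigr)+o(1).\tag{4}$$
Here one argument of $\psi$ in $F$ may be shifted by $1/N$, which does not affect the limit below.

Write $x$ as a convex combination of vertices, and group them as
$$x=\sum_{j\le d}u_j/\ell_j+y.$$
Here $u_j$ is a nonnegative combination of the vertices of $P_{j-1}$ outside $P_j$, and $y$ is one of the vertices of $P_d$. Put $A=\sum_j|u_j|$. Both $D_j$ and the forms $m_\tau$ with $\tau\in Z_j$ vanish on $P_j$. Therefore
$$\ell_jD_j(x)=D_j(u_j)+o(A),\qquad \ell_jm_\tau(\bar z)=m_\tau(u_j)+o(A)+o(1).$$
So the right side of (4) is at most $O(1)-\kappa A+k\ln(2A+1)$ for some $\kappa>0$.

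Consider a sequence along which the left side of (4) is bounded below. Then $A$ is bounded. Pass to a subsequence with a fixed certificate along which $z$ and all $u_j$ converge. The limit profile is certified, and satisfies $\bar z\in P_d$ and $m_c\le s_c$. By upper semicontinuity and $D_d(u_d)\ge0$, the upper limit of (4) is at most $F(z)+\Psi(\bar z,u)$.

If $D_j(u_j)>k$, scale $u_j$ down until $D_j(u_j)=k$. This does not decrease $\Psi$, because $\sum_{\tau\in Z_j}s_\tau\le k$. So the upper limit is at most $h_\delta$.

Finally, $N(\Lambda(N)+h)$ is eventually increasing for every real $h$, since $\alpha_1<0$. We may therefore sum over $N\le n$. ∎

### 4.3 A Lower Bound up to an Exponential Factor

We now build trees bottom-up, so that the acceptance condition needs no attention. This already gives the right exponents. It also provides targets for the transitions that we redirect later.

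Fix rational points $o_j$ in the relative interiors of the faces $P_j$. For rational $u\in\mathcal B$ and rational $0<\varepsilon\le1$ put
$$y_j=\frac{u_j+\varepsilon o_{j-1}}{\ell_j}\quad(j<d),\qquad y_d=\varepsilon o_d,\qquad Y=\sum_j|y_j|,\qquad w=\lceil n/\ell_1^2\rceil .$$
Thus $Y=\varepsilon+o(1)$. From here on, constants in terms of the form $O(\varepsilon)$ and $O(\varepsilon\ln(2/\varepsilon))$ are computable from $\varphi$ alone. Other asymptotic notation refers to $n\to\infty$ with all parameters fixed.

**Lemma 8.** *There is a family of at least*
$$\exp\Bigl(n\bigl[Y\Lambda(n)-\textstyle\sum_{j<d}D_j(u_j)-O(\varepsilon\ln(2/\varepsilon))-o(1)\bigr]\Bigr)$$
*lists of $O(1)$ pieces, called grounds. Each ground determines subtree-closed sets $U_0\subseteq U$ with the following properties.*

1. *$U$ contains the constants and all wide trees and side trees of the ground. The sum of $|U|$ and the lengths of the loops is at most $Yn+O(w)$.*
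2. *$U$ can be ordered, starting with $U_0$, so that each tree outside $U_0$ comes after its children.*
3. *For every wide $\tau$ and every $j$, the set $U\setminus U_0$ contains at least $nm_\tau(y_j)-O(1)$ trees of sort $\tau$.*

*Proof.* Let $U_0$ consist of the constants and all subtrees of $w$ trees of each wide sort, chosen by Lemma 1. Starting with $U=U_0$, we add trees in stages $j=1,\dots,d$. In stage $j$, take a gadget $\Gamma$ for a fixed integer vector proportional to $y_j$, and make $T=\lfloor n|y_j|/|\Gamma|\rfloor$ copies of it.

The thin nodes of $\Gamma$ form disjoint cycles. The $T$ copies of each such cycle are concatenated into one loop. Each wide node of each copy receives a *value*, which is a new tree added to $U$.

*Wide unary cycles.* Regard such a cycle of $\Gamma$ as a loop $C$, and choose $t\ne C^\omega$ of its sort in $U_0$. Walk upwards through $t,\dots,C[t],\dots,C^2[t],\dots$, one rule at a time, until the walk leaves $U$. From there, add $T+O(1)$ full periods. Each of these trees is new, because the most recently added tree is not a child of any tree in $U$.

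Do this for every wide unary cycle. A later chain gives an extra parent to at most one earlier tree. For each cycle we can therefore select $T$ periods whose trees have no parent in $U$ other than the next tree of their chain. These are the values of the copies of the cycle.

*Non-unary nodes.* Process the copies in the order $i=1,\dots,T$, starting in each copy with the non-unary nodes. A wide slot of such a node is *bound* if $i\ge2$ and it carries the parent edge of an active node. It is then filled with the value of that node in copy $i-1$.

The other wide slots are *free*. Each may be filled with any tree of the right sort from $U_0$, from the values of earlier stages, or from the values of copies up to $i-2$.

A wide node with a bound slot gets a new value, because the tree in that slot has no non-unary parent yet. If all its slots are free, we require its value to be new. This excludes $O(n)$ of at least $w^2$ choices, and hence less than half.

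*Other wide unary nodes.* Treat successors first, and apply the rule of the node to the value of its successor in the same copy. The result is new, because the unary predecessors of a node of $\Gamma$ have distinct rules.

The ground consists of the thin loops and the values of the last copy of each stage. Properties 1–3 hold by construction.

The ground also determines all choices. From a wide non-unary node, follow parent edges backwards through unary nodes. This walk cannot enter a unary cycle, so it reaches a non-unary node. Hence the value of the first node in copy $i$ occurs at a known position below the second node in copy $i+1$. Downward induction on $i$ recovers the contents of all free slots.

*Counting the choices.* Each copy after the first has $-a_1(\Gamma)$ free slots. Indeed, this is the number of slots of active nodes minus the number of active nodes.

A free slot with sort in $Z_i$, where $i<j$, has at least $\kappa\varepsilon n/\ell_i$ options from stage $i$, for a computable $\kappa>0$. There are at most $na_{i+1}(y_j)$ such slots.

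Every other wide sort $\tau$ has $m_\tau(y_j)>0$. In copy $i$, a free slot of this sort has at least $i\,m_\tau(\Gamma)/3$ options. The geometric mean over the copies is at least $nm_\tau(y_j)/9$ for large $n$.

So the logarithm of the number of choices in stage $j$ is at least
$$-n\sum_{i\le j}a_i(y_j)\ell_i$$
minus an error. For $j<d$ the error is $O(n\ell_{j+1}/\ell_j)=o(n)$. For $j=d$ it is $O(\varepsilon\ln(2/\varepsilon))n+o(n)$.

We have $a_i(y_j)=\alpha_i|y_j|$ for $i<j$, and $\alpha_i\ge0$ for $i>j$. The displayed term is thus at least $n|y_j|\Lambda(n)-n\ell_jD_j(y_j)$. Finally, $\ell_jD_j(y_j)=D_j(u_j)+O(\varepsilon)$ for $j<d$, and $D_d(y_d)=0$. ∎

Take $\varepsilon=1$ and $u=0$, and assemble the grounds by Lemma 3. The resulting trees have size at most $Yn+O(w)$, and every large size bound has this form for some $n$. Since $Y\to1$ and $w\Lambda(n)=o(n)$, we get a computable lower bound on $\underline h$. By Lemma 7 it is also a lower bound on every $h_\delta$.

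The function $\Psi$ is bounded above on $P_d\times\mathcal B$. So we can compute $M_0$, independent of $\delta$, such that on the domain of $h_\delta$
$$F(z)+\Psi(\bar z,u)\ge h_\delta-1\quad\Longrightarrow\quad F(z)\ge-M_0.\tag{5}$$

### 4.4 The Matching Lower Bound

We choose the parameters in the following order.

- Fix a rational $0<\varepsilon\le1/4$.
- Let $\kappa$ be the minimum of $1/4$ and the numbers $m_\tau(o_d)/4$ for dense wide $\tau$.
- Put $\eta=\kappa\varepsilon/5$, $R=\lceil(b+3)/\eta\rceil$ and $M=M_0+\ln|\mathcal R|+4$.
- Choose a rational $0<\delta\le\varepsilon$ with $(2^{k+1}e)^b\,\delta^{\eta^2/(4b^2k)}\le e^{-M-1}$.
- Choose rational $(z,u)$ in the domain of $h_\delta$ with objective value at least $h_\delta-\varepsilon$. Let $\Pi,\mathcal L,f$ be its certificate, and put $x=\bar z$.

Fix a ground for $u$ and $\varepsilon$. For each wide sort $\tau$, select a *pool* $U_\tau\subseteq U\setminus U_0$ of $\lfloor(1-\varepsilon)nm_\tau(y_j)\rfloor$ trees of sort $\tau$. Here $j$ is given by $\tau\in Z_j$, or $j=d$ if $\tau$ is dense. We use only trees with at most $\sqrt n$ parents in $U$, which excludes $O(\sqrt n)$ trees.

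Let $N=(1-Y)n-\Theta(w)$ be a multiple of the denominators of $z$. Let $V$ be an ordered set with $Nx_r$ nodes of each rule $r$. All these nodes have dense heads.

A *graph* connects each dense slot by an edge to a node of $V$, and fills each sparse slot with a tree from its pool. In the *random graph* all these choices are independent and uniform. In particular, its edges need not respect sorts.

**Lemma 9.** *For large $n$, the random graph has properties 1–3 with probability at least $1-e^{-MN}$. It has property 4 with probability $1-e^{-\omega(N)}$.*

1. *At most $\eta N$ edges lie on cycles of length at most $R$.*
2. *At most $\eta N$ non-unary nodes have the same rule and slot contents as an earlier node.*
3. *Let the sets $B_i\subseteq V$ have size at most $\delta N$ and cover each node at most $b$ times. Then $\sum_i(\mathrm{edges}(B_i)-|B_i|)\le\eta N$, where $\mathrm{edges}(B)$ counts the edges inside $B$.*
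4. *At most $e^{2\delta N}$ colorings of $V$ obey $f$ at all but at most $\xi N$ nodes. Here $f$ is extended arbitrarily to all tuples of colors.*

*Proof.* (1) Out-degrees are bounded, so each short cycle meets boundedly many others. Failure therefore gives $j=\Omega(N)$ node-disjoint short cycles. The expected number of such collections is at most $(Rk^R)^j/j!=e^{-\omega(N)}$.

(2) Every slot has at least $w$ options. Given the earlier nodes, a non-unary node repeats one of them with probability at most $N/w^2=o(1)$. The failure probability is at most $2^N(N/w^2)^{\eta N}=e^{-\omega(N)}$.

(3) Suppose a family violates the bound. Keep each of its sets independently with probability $p=\eta/(2b^2k)$. For a kept set $B_i$, let $A_i$ be the set of slots whose edge lies inside $B_i$ but inside no other kept set. The expectation of $\sum(|A_i|-|B_i|)$ over the kept sets is at least
$$p\eta N-p^2b^2kN=\eta^2N/(4b^2k).$$
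So some subfamily attains this bound with disjoint sets $A_i$. We may assume that all its terms are positive.

We take a union bound over such subfamilies. There are at most $2^{bN}$ sequences of sizes $n_i=|B_i|$. Each contributes at most
$$\max\ \prod_i\Bigl(\frac{eN}{n_i}\Bigr)^{n_i}2^{kn_i}\Bigl(\frac{n_i}{N}\Bigr)^{|A_i|}\le(2^ke)^{bN}\delta^{\eta^2N/(4b^2k)},$$
where the maximum is over the admissible sizes $|A_i|$. The total is at most $e^{-(M+1)N}$.

(4) Fix a set of exceptional nodes and their colors. Let $W$ count the extensions that obey $f$ everywhere else. Then $W^l$ counts maps $\chi$ from $V$ to $l$-tuples of colors whose components are all such extensions.

Suppose that $\chi$ has empirical distribution $\lambda$. It qualifies with probability $\prod_vp_{v,\lambda}(\chi(v))$. Here $p_{v,\lambda}$ is the distribution obtained by applying $f$ componentwise to independent samples from $\lambda$ in the dense slots of $v$. For exceptional $v$ it is a point mass.

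For fixed $\lambda$, these products sum to one over all maps $\chi$. There are at most $(N+1)^{K^l}$ empirical distributions, so
$$\mathbb E\,W^l\le(N+1)^{K^l}.$$
By Markov's inequality, the probability that $W>e^{\delta N}$ for some choice of exceptions is at most $(K+1)^N(N+1)^{K^l}e^{-l\delta N}$. As $l$ is arbitrary, this probability is $e^{-\omega(N)}$. Finally, there are at most $(eK/\xi)^{\xi N}\le e^{\delta N}$ choices with at most $\xi N$ exceptional nodes. ∎

Call a colored graph *good* if it has the following properties.

- The colors respect the sorts of all heads and slots, and the profile is $z$.
- Every node has an incoming edge, and parent edges can be chosen so that they form $O(\sqrt N)$ cycles.
- The nodes with only sparse slots denote distinct trees outside $U$.

**Lemma 10.** *In a good colored graph with properties 1–3 of Lemma 9, one can cut $j\le4\eta N$ edges and fill their slots with pool trees in at least $(\kappa\varepsilon n)^j$ ways, such that the following holds. The wide nodes denote distinct trees outside $U$, each of the sort of its node. All nodes are reachable from $O(\sqrt N)$ wide nodes and thin cycles.*

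*Proof.* By Lemma 4, every cycle of parent edges contains a non-unary node. On each such cycle, remove the edge leaving one non-unary node from the set of parent edges. The remaining parent edges form a spanning forest with $O(\sqrt N)$ roots. Call the edges outside this forest *spare*.

Every cycle contains a spare edge. Every spare edge starts at a non-unary node, because by Lemma 4 a unary edge is the only edge into its target. The thin nodes form disjoint cycles of parent edges and are not reachable from wide nodes. We work on the wide nodes and cut only spare edges, which preserves the reachability claim.

*Step 1.* Cut all spare edges on cycles of length at most $R$. This takes at most $\eta N$ cuts.

*Step 2.* For each $L\in\mathcal L$, take the subgraph induced by the colors in $L$, and each SCC $B$ of it that contains a cycle. Extend the forest edges inside $B$ to an undirected spanning tree of $B$, and cut the other edges inside $B$.

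This takes $\mathrm{edges}(B)-|B|+1$ cuts. Since $|B|>R$, condition (C1) and property 3 bound the total by $\eta N+bN/R$. Afterwards no cycle stays within a member of $\mathcal L$.

*Step 3.* Consider each group of two or more nodes that have no cut slot and agree in rule and slot contents. These nodes are non-unary, and they have a dense slot because the graph is good. In this slot at most one of them carries a forest edge. Cut it in all members but one, sparing the forest edge. This takes at most $\eta N$ cuts.

*Step 4.* In each terminal SCC without a sparse or cut slot, cut one spare edge. This takes at most $N/R$ cuts. From now on, every wide node can reach a sparse or cut slot.

*Step 5.* Unfold each wide node into a possibly infinite term. A sparse slot is a leaf labeled by its tree, and each cut slot is a leaf with its own variable. Write $v\approx v'$ if the terms are equal. We make $\approx$ trivial.

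Suppose that $v\approx v'$ and $v\ne v'$. By Step 3, some slot leads from this pair to another pair of distinct equivalent nodes. Repeating this gives a cycle of such pairs. Its first components form a closed walk. Cut a spare edge of this walk, and let $v_0$ be the node where that edge starts.

The new equivalence refines the old one, and $v_0$ is alone in its class. It separates every pair of the cycle: otherwise equivalence would propagate around the cycle to a pair containing $v_0$.

Equivalent nodes now have the same distance to $v_0$. By Step 1, the closed walk contains nodes at all distances $0,\dots,R$ from which $v_0$ is reached. So more than $R$ new classes are proper subsets of old classes, and the number of classes grows by at least $R/2$. After at most $2N/R$ cuts, $\approx$ is trivial.

The five steps use at most $3\eta N+(b+3)N/R\le4\eta N$ cuts.

*Filling the slots.* Fill the cut slots one by one with distinct pool trees. When filling the last slot of a node with no remaining edge, make sure that its tree is not in $U$. Another slot of this node holds a pool tree, so this excludes at most $\sqrt n$ options. The pools of dense sorts have at least $2\kappa\varepsilon n$ elements, which leaves at least $\kappa\varepsilon n$ options each time.

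Each wide node $v$ now denotes a tree $t_v$. By Step 2 and (C2), the type of $t_v$ is the sort of $v$.

Suppose that some $t_v$ lies in $U$, and take the earliest one. By Step 4 it has a pool tree as a subtree, so it is not in $U_0$. Its children then come earlier, so $v$ has no remaining edge. We excluded this case, either when filling or in the definition of a good graph.

Finally, suppose that $t_v=t_{v'}$. Then $v$ and $v'$ have the same rule. In each slot, either both have edges to nodes with equal trees, or both hold the same pool tree. If that slot was cut, then $v=v'$. Hence $v\approx v'$, and so $v=v'$. ∎

**Lemma 11.** *With $\delta$ chosen from $\varepsilon$ as above, $\underline h\ge(1-\varepsilon)h_\delta-O(\varepsilon\ln(2/\varepsilon))$.*

*Proof.* We first count good colored graphs. The number of ways to assign patterns with profile $z$, and to choose edges that hit every node, is
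$$\frac{\prod_r(Nx_r)!}{\prod_\pi(Nz_\pi)!}\prod_{c\text{ dense}}\mathrm{Surj}(Ns_c,Nm_c).$$

Choose one of these uniformly, and let every node choose a uniform incoming edge as its parent edge. Given the patterns, symmetry shows that the parent edges form independent uniform injections from the nodes of each color to the slots of that color.

Follow parents from a given node. Each of the first $\sqrt N$ steps returns to it for the first time with probability $O(1/N)$. So the expected number of cycles of length at most $\sqrt N$ is $O(\sqrt N)$, and there are at most $\sqrt N$ longer ones. Hence at least half of the choices admit parent edges with $O(\sqrt N)$ cycles.

By Lemma 4, a node with only sparse slots has at least two slots. The condition on these nodes therefore holds with probability at least $(1-O(n)/w^2)^N=e^{-o(N)}$.

Let $s_\circ$ be the sum of $s_\tau(x)$ over the dense sorts. By the case of equality in (1), the number of good colored graphs is at least $e^{NG-o(N)}\prod_r(Nx_r)!$, where
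$$G=(s_\circ-1)\ln N+F(z)+\sum_{\tau\text{ sparse}}s_\tau(x)\ln|U_\tau| .$$
By (5) and Stirling's formula, this is at least $e^{-(M_0+\ln|\mathcal R|+1+o(1))N}$ times the number of all graphs.

Now forget the colors. Graphs violating property 4 contribute a negligible share, since each has at most $K^N$ colorings. By (C3), every other graph is counted at most $e^{2\delta N}$ times. So for large $n$ we obtain at least an $e^{-(M-1)N}$ fraction of all graphs. By Lemma 9, at least half of these have properties 1–3.

Apply Lemma 10 to each of them. A filled graph with $j$ cut slots comes from at most $N^j$ graphs. So we lose at most a factor $(\kappa\varepsilon)^{-4\eta N}$.

For each filled graph, take as pieces the trees of its wide roots and its thin cycles, opened into loops. Assemble these together with the ground by Lemma 3. The size is at most $N+Yn+O(w)$, which is at most $n$ for a suitable constant in the definition of $N$.

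The pieces determine the ground and hence $U$. Descending from the other pieces until $U$ is met recovers the filled graph up to isomorphism, by Lemma 10. Thus each tree arises from at most $e^{o(n)}\prod_r(Nx_r)!$ pairs of a ground and a filled graph. Together with Lemma 8,
$$\ln\#_{\varphi_S}(n)\ge nY\Lambda(n)-n\sum_{j<d}D_j(u_j)+NG-O(\varepsilon\ln(2/\varepsilon))\,n-o(n).$$

For $\tau\in Z_j$ we have $\ln|U_\tau|\ge\ell_1-\ell_{j+1}+\ln m_\tau(u_j)-O(\varepsilon)$. Since $x\in P_d$, it follows that
$$G\ge\Lambda(n)+F(z)+\Psi(x,u)+\sum_{j<d}D_j(u_j)-O(\varepsilon).$$
The claim follows from $N=(1-Y)n-O(w)$, $Y\to\varepsilon$ and $0\le D_j(u_j)\le k$. ∎

*Proof of Theorem 1.* For a scope with a wide sort, Lemmas 7 and 11 give
$$(1-\varepsilon)h_\delta-O(\varepsilon\ln(2/\varepsilon))\le\underline h\le\overline h\le h_\delta .$$
All these numbers are finite. The left inequality shows that $h_\delta$ stays bounded as $\varepsilon\to0$. Hence $\underline h=\overline h$. By Lemma 6, the two outer terms form computable intervals that shrink to this value.

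The formula of the theorem therefore holds for $\varphi_S$, with
$$\gamma=-\alpha_1\in(0,k-1],\qquad\beta_j=\alpha_{j+1},\qquad c=e^{\overline h}.$$
For a scope without wide sorts it holds with $\gamma=0$ and $c=\rho$, by Proposition 1.

For $\varphi$ itself, take the lexicographically largest tuple $(\gamma,-\beta_1,-\beta_2,\dots)$ over all scopes, padded with zeros. Then take the largest $c$ among the scopes that attain it. ∎

## 5 Density of Temporal Properties

Specifications in LTL, CTL\* and the μ-calculus translate effectively into tree automata, with inputs as directions and outputs as labels. So the following applies to all of them.

**Corollary 1.** *For every ω-regular property $\varphi$, the sequence $r_\varphi(n)^{1/n}$ converges. Its limit can be computed to any precision, and it is decidable whether the limit is zero. It is also decidable whether $\#_\varphi$ has polynomial, exponential or factorial growth in the sense of Table 1, and there is no other case.*

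*Proof.* Emptiness is decidable, so assume $\varphi\ne\emptyset$. Apply Theorem 1 to $\varphi$ and to $\top$. If their exponents agree, the limit is the quotient of their constants. Otherwise it is zero, since $r_\varphi\le1$. The three kinds of growth correspond to $\gamma=0$ and $c=1$, to $\gamma=0$ and $c>1$, and to $\gamma>0$. ∎

The number of iterated logarithms in Theorem 1 cannot be bounded.

**Theorem 2.** *For every $l\ge1$ there is a safety property, expressible in LTL with one input proposition, whose cardinality is $((c+o(1))\,n/\ell_l)^n$ for some $c>0$.*

*Proof.* Use the outputs $0,\dots,l+1$, encoded by propositions, and require the following.

- The root has label $l+1$.
- Both children of a node labeled $0$ are labeled $0$.
- A node labeled $i\ge1$ has left child labeled $i-1$, and right child labeled $i$ or $0$.

Take the automaton that remembers the expected label. The only scope consists of the sorts $1,\dots,l+1$, and the tree labeled $0$ everywhere is a constant. Sort $l+1$ is thin and the others are wide.

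The rules with two slots are $i\to(i-1,i)$ for $2\le i\le l+1$. Every probability vector $(x_2,\dots,x_{l+1})$ on these rules satisfies (2). So $\alpha_1=-1$, the face $P_1$ is this simplex, and $Z_1=\{1\}$.

Inductively, $Z_j=\{j\}$ for $j\le l$, and $a_{j+1}=x_{j+1}$ on $P_j$. Its minimum is $0$ for $j<l$ and $1$ for $j=l$. Hence $\gamma=\beta_l=1$, and the other exponents vanish. ∎

## 6 Discussion

We have determined the number of implementations of every ω-regular specification up to a subexponential factor. The exponents depend only on the finite table of sorts, rules and scopes. Any further influence of the acceptance condition is confined to the constant $c$ and to lower-order factors.

The proof has a consequence for randomized synthesis. In the factorial case, the bottom-up procedure of Lemma 8 produces only correct implementations, and for a suitable scope it reaches at least a $2^{-O(n)}$ fraction of all of them. Uniform guessing, in contrast, needs a superexponential number of attempts whenever the limit in Corollary 1 is zero.

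Several questions remain. We have not analyzed the complexity of approximating $c$, and we do not know whether equality of two such constants is decidable. We also leave the factor $e^{o(n)}$ open; already for finite languages it contains a stretched exponential [7]. In particular, when $r_\varphi(n)^{1/n}$ tends to one, our results do not say whether $r_\varphi(n)$ itself converges.
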